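\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Saddle-points for games of mean-field type]{An entropy condition for
saddle-points of zero-sum stochastic differential games of mean-field type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60H10, 49N70, 49N80, 91A15}
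\keywords{mean-field, zero-sum game, saddle-point, Isaacs' condition,
backward SDEs, relative entropy}

\begin{abstract}
We prove existence of a saddle-point for zero-sum games with compact action
sets and bounded payoffs, driven by weak solutions of nondegenerate
path-dependent SDEs of mean-field type with controlled drift. The hypotheses
bear on the coefficients only: Isaacs' condition with quadratic growth, a
matching bound on the curvature of the mean-field payoff by relative entropy,
and a smooth and sufficiently weak dependence of the Hamiltonian on the law. For
additive couplings we prove a converse. All games with a given coupling and
given positive growth constants have a saddle-point, or merely a value, if and
only if the drift does not depend on the law and the entropy bound holds with
those same constants.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is concerned with the existence of a saddle-point for a zero-sum game
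in which both the dynamics and the payoff depend on the law of the state. The
model is that of Djehiche and Hamad\`ene \cite{DH}.

Two players choose controls $u$ and $v$, adapted to the state and valued in
compact metric spaces $(U,\delta_1)$ and $(V,\delta_2)$. Their choice determines
a probability measure $P^{u,v}$ on the path space, with time marginals
$P^{u,v}_t$, under which
\begin{equation}\label{sde}
dx_t=f(t,x_.,P^{u,v}_t,u_t,v_t)\,dt+\sigma(t,x_.)\,dW^{u,v}_t .
\end{equation}
The first player minimizes, and the second maximizes,
\begin{equation}\label{J}
J(u,v):=E^{u,v}\Big[\int_0^T h(t,x_.,P^{u,v}_t,u_t,v_t)\,dt\Big]+\Phi(P^{u,v}),
\end{equation}
where
\begin{equation}\label{Phi}
\Phi(Q):=E^Q\Big[\int_0^T k(t,x_.,Q_t)\,dt+g(x_T,Q_T)\Big].
\end{equation}
We write the running payoff as $h+k$ in order to single out a part that is free
of the actions. A typical $\Phi$ is the variance of a bounded function of $x_T$.
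The game has a value if $\inf_u\sup_vJ=\sup_v\inf_uJ$, and $(u^*,v^*)$ is a
saddle-point if
\[
J(u^*,v)\le J(u^*,v^*)\le J(u,v^*)\quad\text{for all }u,v.
\]

When no coefficient depends on the law, Isaacs' condition is enough for a
saddle-point; see Hamad\`ene and Lepeltier \cite{HL}. For the mean-field game,
Li and Min \cite{LM} obtained a generalized saddle-point, for which the two
inequalities hold up to errors of the form
$C(E\int_0^T\delta_1^2(u_t,u^*_t)dt)^{1/4}$. Theorem 5.3 of \cite{DH} gives a
true saddle-point, but it starts from a pair of controls that is assumed to be a
saddle-point, path by path, both of the Hamiltonian and of $g(x_T,P^{u,v}_T)$.
Since the law moves with the controls in that hypothesis, it is hard to check. It
also fails in very simple games with a variance payoff (Remark \ref{rem-DH}).

We replace that hypothesis by conditions on the coefficients. The first is
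Isaacs' condition with quadratic growth constants $\kappa_1,\kappa_2>0$ for the
two players. The second says that $\Phi$ becomes convex when $a_1$ times the
relative entropy is added, and concave when $a_2$ times the relative entropy is
subtracted. The third is that $\sigma^{-1}f$ and $h$ have bounded Lipschitz
derivatives with respect to the law. Under these conditions, Theorem \ref{main}
provides a pair $(u^*,v^*)$ such that
\[
J(u,v^*)-J(u^*,v^*)\ge \frac{c_1}2\,E^{u,v^*}\int_0^T\delta_1^2(u_t,u_t^*)\,dt
\quad\text{for all }u,
\]
together with the symmetric inequality for the second player. The constants
$c_1,c_2$ are explicit. Whatever their sign, the pair is a generalized
saddle-point whose error has exponent $1$ in place of $1/4$. If $c_1,c_2\ge0$, it
is a saddle-point. This is the case if $a_i<\kappa_i$ and the dependence of $f$
and $h$ on the law is weak enough. If $f$ and $h$ do not depend on the law, then
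$c_i=\kappa_i-a_i$, for every horizon. The coefficients $f,h,k,g$ need only be
measurable in the state.

In the second part of the paper we show that the condition $a_i\le\kappa_i$
cannot be improved. Fix $\Phi$ and an additive mean-field term $b$ in the drift,
and consider all games with this coupling that satisfy Isaacs' condition with
constants $\kappa_1,\kappa_2>0$. By Theorem \ref{converse}, the following are
equivalent:
\begin{enumerate}
\item all these games have a saddle-point;
\item all these games have a value;
\item $b$ does not in fact depend on the law, and the entropy condition holds with
$a_i=\kappa_i$.
\end{enumerate}
The equivalence also holds for $\kappa_1=\kappa_2=0$. Thus the only additive
couplings for which the plain Isaacs' condition guarantees a value are those for
which the game is a standard one. We also exhibit a single game, with payoff
$\gamma$ times a variance, that has a value exactly when $\gamma\le1/2$. This is
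the range given by Theorem \ref{main}.

Other known results concern different formulations. Cosso and Pham \cite{CP}
obtain a value when one player uses a nonanticipative strategy against an
open-loop control. Sun, Wang and Wu \cite{SWW} treat linear-quadratic games by
Riccati equations. Delarue and Lavigne \cite{DL} find a saddle-point in a robust
control problem where one player chooses a density at an entropic cost and the
other steers the state in open loop. Their payoff is concave-convex, so Sion's
theorem applies. In \eqref{sde} both players act on the same density, and $J$ is
in general neither convex in $u$ nor concave in $v$. In discrete time, a game
between two large teams without a value appears in \cite{GAT}. We know of no
earlier characterization of the couplings for which the games
\eqref{sde}--\eqref{J} have a value.

As in the mean-field game approach of Carmona and Lacker \cite{CL}, we freeze the
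law and solve a standard game by a backward SDE (BSDE). To the frozen payoff we
add terms that account, to first order, for the effect of the controls on the law.
The resulting BSDE is a two-player version of the adjoint equation of Carmona,
Tangpi and Zhang \cite{CTZ}, who solve it for one player under convexity
assumptions. We solve it, without convexity in the law or smallness, by a fixed
point argument on the law and the added terms together. By Girsanov's theorem,
the loss of a player who deviates dominates a relative entropy, and we compare
this loss with the second order terms. The entropy condition is a two-sided form
of the relative smoothness used in optimization \cite{BBT}.

Section \ref{prelim} fixes the notation. Section \ref{dyn} contains two estimates
for the controlled dynamics. Section \ref{game} proves existence of a
saddle-point, and Section \ref{nec} proves the converse.

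\section{Preliminaries}\label{prelim}

Let $x$ be the coordinate process on $\Omega:=\mathcal C([0,T];\R^d)$, and put
$|w|_t:=\sup_{s\le t}|w_s|$. The letter $C$ stands for constants whose value may
vary. We assume the following.
\begin{itemize}
\item[(A1)] $\sigma:[0,T]\times\Omega\to\R^{d\times d}$ is progressively
measurable and invertible.
\item[(A2)] For some $\alpha\ge0$ and all $t,w,w'$,
\begin{gather*}
|\sigma(t,w)-\sigma(t,w')|\le C|w-w'|_t,\\
|\sigma(t,w)|\le C(1+|w|_t),\qquad |\sigma^{-1}(t,w)|\le C(1+|w|_t^\alpha).
\end{gather*}
\end{itemize}
Let $P$ be the law of the solution of $dx_t=\sigma(t,x_.)dW_t$ started at a given
point. The $P$-augmented filtration $(\F_t)$ of $x$ is also that of the Brownian
motion $W$, and progressive measurability refers to it from now on.

We identify a finite signed measure $\nu\ll P$ with its density in $L^1(P)$, and
write $\nu_t:=\nu\circ x_t^{-1}$. The total variation norm, on $\Omega$ or on
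$\R^d$, is denoted by $\|\cdot\|$. It is the $L^1$ norm of the density. Let $\Pa$
be the set of probability measures $Q\ll P$, and let $\KL(Q|Q')$ be the relative
entropy. We shall use
\begin{equation}\label{pinsker}
\begin{gathered}
\|Q-Q'\|^2\le2\,\KL(Q|Q'),\\
|E^QX-E^{Q'}X|\le\sqrt{\KL(Q|Q')}\,\big(\|X\|_{L^2(Q)}+\|X\|_{L^2(Q')}\big).
\end{gathered}
\end{equation}
The first is Pinsker's inequality. The second follows from the Cauchy--Schwarz
inequality and the bound $E(\sqrt{dQ/dP}-\sqrt{dQ'/dP})^2\le\KL(Q|Q')$.

For $Q^0,Q^1\in\Pa$ with midpoint $\bar Q:=(Q^0+Q^1)/2$, the Jensen--Shannon
divergence is
\[
\JS(Q^0,Q^1):=\tfrac12\KL(Q^0|\bar Q)+\tfrac12\KL(Q^1|\bar Q)
\ \ge\ \tfrac18\|Q^0-Q^1\|^2 .
\]
It is the expectation of a continuous function of the two densities which lies
between $0$ and their sum. Hence it is continuous for $\|\cdot\|$.

For $c\ge0$, let $\B_c$ be the set of progressively measurable $\R^d$-valued
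processes $\beta$ with $|\sigma(t,x_.)\beta_t|\le c(1+|x|_t)$. Each bounded
$\beta$ lies in some $\B_c$. The following facts are standard consequences of
localization, Girsanov's theorem and Gronwall's lemma (cf.\ \cite[Section 3]{DH}).
For $\beta\in\B_c$, the stochastic exponential of $\int\beta\, dW$ is the density
process of a probability measure $P^\beta\sim P$, under which
$W^\beta:=W-\int\beta\,dt$ is a Brownian motion. Uniformly on $\B_c$,
\begin{equation}\label{moments}
E^\beta[|x|_T^p]\le C_p\quad(p\ge1),\qquad E^\beta[|x|_T\mid\F_t]\le C(1+|x|_t).
\end{equation}
Finally, with $\|\cdot\|_\beta$ the norm of $L^2(dt\otimes dP^\beta)$,
\begin{equation}\label{entropy}
2\,\KL(P^\beta|P^{\beta'})=\|\beta-\beta'\|_\beta^2,\qquad
\|P^\beta_t-P^{\beta'}_t\|^2\le E^\beta\int_0^t|\beta_s-\beta'_s|^2ds .
\end{equation}

\section{The controlled diffusion of mean-field type}\label{dyn}

Let $\U$ and $\V$ be the sets of progressively measurable processes with values
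in $U$ and $V$. Controls that agree $dt\otimes dP$-a.e.\ are identified. We put
$\theta:=\sigma^{-1}f$ and usually omit the path from the arguments of the
coefficients. Below, $\mu$ and $\mu'$ are probability measures on $\R^d$.
\begin{itemize}
\item[(B1)] For $Q\in\Pa$ and $(u,v)\in U\times V$, the process $f(t,Q_t,u,v)$ is
progressively measurable. Moreover $|f(t,w,\mu,u,v)|\le c(1+|w|_t)$.
\item[(B2)] For some $L\ge0$,
\[
|\theta(t,\mu,u,v)-\theta(t,\mu',u',v')|\le
L\|\mu-\mu'\|+\delta_1(u,u')+\delta_2(v,v').
\]
\end{itemize}
The unit constants in (B2) fix the scale of the metrics. If $\sigma^{-1}$ is
bounded, (B2) follows, after rescaling the metrics, from the Lipschitz condition
on $f$ in \cite{DH}.

For $Q\in\Pa$ and $(u,v)\in\U\times\V$, let $P^{Q,u,v}:=P^\beta$ with
$\beta_t=\theta(t,Q_t,u_t,v_t)$. By \eqref{pinsker}, \eqref{entropy} and (B2),
some iterate of $Q\mapsto P^{Q,u,v}$ is a contraction of $\Pa$, as in
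\cite[Theorem 3.1]{DH}. Its unique fixed point is the measure $P^{u,v}$ of
\eqref{sde}. Put
\[
q:=1+\sqrt{e^{2L^2T}-1}.
\]

\begin{lemma}\label{stab}
For $(u,v),(u',v')\in\U\times\V$,
\[
2\,\KL(P^{u,v}|P^{u',v'})\le
q^2E^{u,v}\int_0^T\big(\delta_1(u_t,u'_t)+\delta_2(v_t,v'_t)\big)^2dt .
\]
\end{lemma}

\begin{proof}
Let $\mathsf d^2$ be the expectation on the right. Write $P^{u,v}=P^\beta$,
$P^{u',v'}=P^{\beta'}$ and $r_t^2:=E^\beta\int_0^t|\beta_s-\beta'_s|^2ds$. By (B2)
and \eqref{entropy},
\[
r_t\le \mathsf d+L\Big(\int_0^tr_s^2ds\Big)^{1/2}.
\]
Gronwall's lemma gives $r_t^2\le2\mathsf d^2e^{2L^2t}$. Inserting this in the
right-hand side gives $r_T\le q\mathsf d$.
\end{proof}

Let $\K\subset\Pa$ be the closed convex hull in $L^1(P)$ of
$\{P^\beta:\beta\in\B_c\}$, with $c$ as in (B1). We equip $\K$ with the weak
topology of $L^1(P)$. The next proof uses the one-step approximation of Fournier
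and Printems \cite{FP} and an interpolation in the spirit of \cite{BC}.

\begin{proposition}\label{compact}
The set $\K$ is compact and metrizable. If $Q^n\to Q$ in $\K$, then
$\|Q^n_t-Q_t\|\to0$ for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
By \eqref{moments} and \eqref{entropy}, $\KL(P^\beta|P)$ is bounded on $\B_c$, so
$\K$ is uniformly integrable. Being closed and convex, it is weakly compact. It
is metrizable because $L^1(P)$ is separable.

The second claim is trivial for $t=0$. Let $t>0$, $\beta\in\B_c$ and
$0<\e\le t\wedge1$. Let $\nu^\e$ be the law under $P^\beta$ of
\[
X^\e:=x_{t-\e}+\int_{t-\e}^t\sigma(s,x_{\cdot\wedge(t-\e)})\,dW^\beta_s .
\]
By (A2) and \eqref{moments}, $E^\beta|x_t-X^\e|\le C\e$. Given $\F_{t-\e}$, the
variable $X^\e$ is Gaussian with covariance at least
$C^{-1}\e(1+|x|_{t-\e}^\alpha)^{-2}I$. Hence $\nu^\e$ has a density whose
gradient has $L^1$ norm at most $C\e^{-1/2}$. If $n_r$ is the centred Gaussian
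density with covariance $r^2I$, it follows that
\[
\|\nu^\e-\nu^\e*n_r\|\le Cr\e^{-1/2},\qquad
\|(\nu^\e-\nu^{\e/2})*n_r\|\le \frac Cr\,E^\beta|X^\e-X^{\e/2}|\le \frac{C\e}r .
\]
Take $r=\e^{3/4}$. Then $\|\nu^\e-\nu^{\e/2}\|\le C\e^{1/4}$. As
$\nu^{\e/2^j}$ converges weakly to $P^\beta_t$, summation over $j$ gives
$\|\nu^\e-P^\beta_t\|\le C\e^{1/4}$. Therefore
\[
\|Q_t-Q_t*n_r\|\le C\e^{1/4}
\]
for $Q=P^\beta$, and by convexity and closure for all $Q\in\K$. If $Q^n\to Q$ in
$\K$, the densities $Q^n_t*n_r$ converge to $Q_t*n_r$ pointwise, hence in $L^1$
by Scheff\'e's lemma. Thus $\limsup_n\|Q^n_t-Q_t\|\le C\e^{1/4}$, and $\e$ is
arbitrary.
\end{proof}

\section{The zero-sum game problem}\label{game}

The payoff is given by \eqref{J}--\eqref{Phi}, under the following assumptions.
\begin{itemize}
\item[(C1)] The functions $h,k,g$ are bounded. For $Q\in\Pa$ and
$(u,v)\in U\times V$, the processes $h(t,Q_t,u,v)$ and $k(t,Q_t)$ are
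progressively measurable, and $g(\cdot,\mu)$ is Borel.
\item[(C2)] The function $h$ is continuous in $(u,v)$. The functions $h,k,g$ are
Lipschitz in $\mu$ for $\|\cdot\|$, with constants $L,L_k,L_g$ respectively.
\end{itemize}
Assumptions (A1)--(C2) are in force in the rest of the paper. The Hamiltonian is
\[
H(t,\mu,z,u,v):=h(t,\mu,u,v)+z\cdot\theta(t,\mu,u,v).
\]

\begin{definition}[Isaacs' condition with growth]
Let $\kappa_1,\kappa_2\ge0$. Condition $\mathrm I(\kappa_1,\kappa_2)$ holds if for
every $(t,w,\mu,z)$ there is $(\hat u,\hat v)\in U\times V$ such that, with these
four arguments fixed,
\begin{equation}\label{isaacs}
H(\hat u,v)+\frac{\kappa_2}2\delta_2^2(v,\hat v)\le H(\hat u,\hat v)
\le H(u,\hat v)-\frac{\kappa_1}2\delta_1^2(u,\hat u),\qquad u\in U,\ v\in V.
\end{equation}
\end{definition}

\begin{definition}[Entropy condition]
Let $a_1,a_2\ge0$. Condition $\mathrm E(a_1,a_2)$ holds if for all
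$Q^0,Q^1\in\Pa$, with midpoint $\bar Q$,
\begin{equation}\label{E}
-a_1\,\JS(Q^0,Q^1)\le\frac{\Phi(Q^0)+\Phi(Q^1)}2-\Phi(\bar Q)\le a_2\,\JS(Q^0,Q^1).
\end{equation}
\end{definition}

The last condition is void when $f$ and $h$ do not depend on the law.
\begin{itemize}
\item[(D)] For $\phi\in\{\theta,h\}$ there is a function
$\partial\phi(t,w,\mu,u,v;y)$, $y\in\R^d$, such that
$\partial\phi(t,Q_t,u,v;y)$ is progressively measurable, jointly with $y$, for
$Q\in\Pa$, and
\[
\phi(\mu')-\phi(\mu)=\int_0^1\!\!\int_{\R^d}
\partial\phi(\mu+s(\mu'-\mu);y)\,(\mu'-\mu)(dy)\,ds .
\]
Moreover $|\partial\phi|\le L$ and, for some $L'\ge0$,
\[
|\partial\phi(\mu,u,v;y)-\partial\phi(\mu',u',v';y)|
\le L\|\mu-\mu'\|+L'\big(\delta_1(u,u')+\delta_2(v,v')\big).
\]
\end{itemize}
Under (D) we write $\partial H:=\partial h+z\cdot\partial\theta$.

\begin{remark}\label{examples}
(a) $\mathrm I(0,0)$ is the usual Isaacs' condition.
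$\mathrm I(\kappa_1,\kappa_2)$ holds if $U,V$ are convex compact sets with the
Euclidean metric, $\theta$ is affine in $(u,v)$, and $h$ is $\kappa_1$-strongly
convex in $u$ and $\kappa_2$-strongly concave in $v$.

(b) If the middle term of \eqref{E} is at most $\frac a8\|Q^0-Q^1\|^2$ in absolute
value, then $\mathrm E(a,a)$ holds. For
$\Phi(Q)=\gamma\,\mathrm{Var}_Q[\varphi(x_T)]$ with $\gamma\ge0$, the middle term
equals $-\frac\gamma4\big(\int\varphi\,d(Q^0_T-Q^1_T)\big)^2$. So
$\mathrm E(2\gamma\|\varphi\|_\infty^2,0)$ holds.
\end{remark}

\subsection{The derivative of the mean-field payoff}

We have not assumed that $k$ and $g$ are differentiable. The entropy condition
supplies a derivative of $\Phi$. Put
$\Gamma(Q):=\int_0^Tk(t,Q_t)dt+g(x_T,Q_T)$, and define on $L^1(P)$ the seminorm
\[
p(\nu):=\sup_{Q\in\K}\Big|\int\Gamma(Q)\,d\nu\Big|
+L_k\int_0^T\|\nu_t\|\,dt+L_g\|\nu_T\| .
\]
Let
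\[
M:=T(\|k\|_\infty+L_k)+\|g\|_\infty+L_g .
\]
Then $p(\nu)\le M\|\nu\|$. From
$\Phi(Q')-\Phi(Q)=E^{Q'}[\Gamma(Q')-\Gamma(Q)]+\int\Gamma(Q)\,d(Q'-Q)$ we see that
$\Phi$ is $M$-Lipschitz on $\Pa$ and that
\begin{equation}\label{plip}
|\Phi(Q')-\Phi(Q)|\le p(Q'-Q),\qquad Q\in\K,\ Q'\in\Pa .
\end{equation}
By Proposition \ref{compact}, $\Gamma(\K)$ is norm compact in $L^\infty(P)$.
Using that proposition once more, we obtain
\begin{equation}\label{pcont}
Q^n\to Q\text{ in }\K\quad\Longrightarrow\quad p(Q^n-Q)\to0 .
\end{equation}

Let $\Xi$ be the set of $\xi\in L^\infty(P)$ such that $E\xi=0$ and
$|\int\xi\,d\nu|\le p(\nu)$ whenever $\nu(\Omega)=0$. The choice
$\nu=P(\cdot|A)-P$ shows that $\|\xi\|_\infty\le2M$ on $\Xi$. So $\Xi$ is convex,
compact and metrizable for the weak$^*$ topology.

\begin{lemma}\label{gradient}
Assume $\mathrm E(a_1,a_2)$. For each $Q\in\K$ equivalent to $P$ there is
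$\xi_Q\in\Xi$ such that
\begin{equation}\label{bregman}
-a_1\KL(Q'|Q)\le\Phi(Q')-\Phi(Q)-\int\xi_Q\,d(Q'-Q)\le a_2\KL(Q'|Q)
\end{equation}
whenever $\KL(Q'|Q)<\infty$. The map $Q\mapsto\xi_Q$ is continuous from the total
variation norm to the weak$^*$ topology.
\end{lemma}

\begin{proof}
Let $L_0^\infty(Q)$ be the space of bounded $\psi$ with $E^Q\psi=0$. On the convex
set of measures $(1+\psi)Q$, with $\psi\in L^\infty_0(Q)$ and $\psi\ge-1$, we have
\[
\tfrac12\KL(Q^0|Q)+\tfrac12\KL(Q^1|Q)-\KL(\bar Q|Q)=\JS(Q^0,Q^1).
\]
By \eqref{E} and continuity, $\Phi+a_1\KL(\cdot|Q)$ is convex and
$\Phi-a_2\KL(\cdot|Q)$ is concave on this set. Since
$0\le\KL((1+s\psi)Q|Q)\le s^2E^Q\psi^2$, both functions have the directional
derivative
\[
\Phi'(\psi):=\lim_{s\downarrow0}\frac{\Phi((1+s\psi)Q)-\Phi(Q)}s,
\qquad\psi\in L_0^\infty(Q).
\]
It is therefore both sublinear and superlinear, that is, linear. By \eqref{plip},
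$|\Phi'(\psi)|\le p(\psi Q)$. As $Q\sim P$, the measures $\psi Q$ are dense in
$\{\nu\in L^1(P):\nu(\Omega)=0\}$. So there is a unique $\xi_Q\in\Xi$ with
$\Phi'(\psi)=E^Q[\xi_Q\psi]$. Convexity and concavity give \eqref{bregman} when
$dQ'/dQ$ is bounded. The general case follows by truncating and renormalizing
this density.

Now let $\|Q^n-Q\|\to0$ and let $\xi$ be a limit point of $(\xi_{Q^n})$. For
$\psi\in L_0^\infty(Q)$ and small $s>0$, apply \eqref{bregman} to $Q^n$ and
$(1+s(\psi-E^{Q^n}\psi))Q^n$. In the limit,
\[
|\Phi((1+s\psi)Q)-\Phi(Q)-sE^Q[\xi\psi]|\le Cs^2 .
\]
Hence $E^Q[\xi\psi]=\Phi'(\psi)$ for all $\psi$, and $\xi=\xi_Q$.
\end{proof}

\subsection{The game with frozen law}

Assume $\mathrm I(\kappa_1,\kappa_2)$. For $Q\in\Pa$ and $\zeta\in L^\infty(P)$,
consider the standard game with payoff
\[
j(u,v):=E^{Q,u,v}\Big[\zeta+\int_0^Th(t,Q_t,u_t,v_t)\,dt\Big].
\]
Put $\hat H(t,z):=\min_u\max_vH(t,Q_t,z,u,v)$. Since $H$ is continuous on the
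compact set $U\times V$, the pair in \eqref{isaacs} with $\mu=Q_t$ can be selected
progressively measurably in $(t,w)$, jointly with $z$. The next proposition is the
result of \cite{HL} with some additional estimates.

\begin{proposition}\label{frozen}
Let $y_0\ge\|\zeta\|_\infty+T\|h\|_\infty$. The BSDE
\begin{equation}\label{bsde}
Y_t=\zeta+\int_t^T\hat H(s,Z_s)\,ds-\int_t^TZ_s\,dW_s
\end{equation}
has a solution with $|Y|\le y_0$ and $\int_0^T|Z_t|^2dt<\infty$ a.s. Let
$(\hat u_t,\hat v_t)$ be the pair selected at $z=Z_t$, and let
$\hat\theta_t,\hat h_t$ be the values of $\theta,h$ at
$(t,Q_t,\hat u_t,\hat v_t)$. Then, for $\beta\in\B_c$,
\begin{gather}
\|Z\|_\beta\le2y_0\big(1+\|\beta-\hat\theta\|_\beta\big),\label{Zbound}\\
Y_0=E^\beta\Big[\zeta+\int_0^T\big(\hat H(t,Z_t)-Z_t\cdot\beta_t\big)dt\Big].\label{Y0}
\end{gather}
Moreover, for $(u,v)\in\U\times\V$,
\begin{equation}\label{strong}
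\begin{aligned}
j(u,\hat v)&\ge j(\hat u,\hat v)+\frac{\kappa_1}2E^{Q,u,\hat v}\int_0^T\delta_1^2(u_t,\hat u_t)\,dt,\\
j(\hat u,v)&\le j(\hat u,\hat v)-\frac{\kappa_2}2E^{Q,\hat u,v}\int_0^T\delta_2^2(v_t,\hat v_t)\,dt.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau_n:=\inf\{t:|x_t|\ge n\}\wedge T$. The driver
$\hat H(t,z1_{t<\tau_n})$ is uniformly Lipschitz in $z$ and bounded at $z=0$. By
\cite{PP}, the corresponding BSDE has a square integrable solution $(Y^n,Z^n)$.
Let $(u^n,v^n)$ be selected at $Z^n_t1_{t<\tau_n}$. Let $j^n_t(u,v)$ be the
conditional expectation given $\F_t$ of $\zeta+\int_t^Th(s,Q_s,u_s,v_s)ds$, under
the drift $\theta(s,Q_s,u_s,v_s)1_{s<\tau_n}$. Girsanov's theorem and
\eqref{isaacs} give
\[
j^n_t(u^n,v)\le Y^n_t\le j^n_t(u,v^n)\quad\text{for all }u,v .
\]
In particular $|Y^n|\le y_0$. For $m\ge n$, the measures defining $j^n_t(u,v)$ and
$j^m_t(u,v)$ agree on $\F_{\tau_n}$. By \eqref{moments} and Markov's inequality,
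these two quantities differ by at most $C(1+|x|_t)/n$. Taking
$(u,v)=(u^m,v^n)$ and $(u^n,v^m)$, we get $|Y^n_t-Y^m_t|\le C(1+|x|_t)/n$. For
$l\le n$ the two drivers coincide and are Lipschitz on $[0,\tau_l)$, so It\^o's
formula yields $E\int_0^{\tau_l}|Z^n_t-Z^m_t|^2dt\le C_l/n^2$. Almost surely
$\tau_l=T$ for large $l$. Hence the limit $(Y,Z)$ solves \eqref{bsde}.

Under $P^\beta$ we have
$dY_t=-(\hat h_t+Z_t\cdot(\hat\theta_t-\beta_t))dt+Z_tdW^\beta_t$. Apply It\^o's
formula to $Y^2$ up to a stopping time $\tau$ for which $\int_0^\tau|Z_t|^2dt$ is
bounded. With $N:=\|Z1_{[0,\tau]}\|_\beta$ we obtain
\[
N^2\le3y_0^2+2y_0\|\beta-\hat\theta\|_\beta N .
\]
This implies \eqref{Zbound}. So $\int Z\,dW^\beta$ is a $P^\beta$-martingale, which
gives \eqref{Y0}. Finally, \eqref{Y0} shows that
\[
j(u,v)=Y_0+E^{Q,u,v}\int_0^T\big(H(t,Q_t,Z_t,u_t,v_t)-\hat H(t,Z_t)\big)dt,
\]
and \eqref{strong} follows from \eqref{isaacs}.
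\end{proof}

If $\kappa_1,\kappa_2>0$, then by \eqref{strong} the pair $(\hat u,\hat v)$ is the
only saddle-point of $j$. The process $Z$ is then also determined by $(Q,\zeta)$,
through the martingale representation
\begin{equation}\label{repr}
\zeta+\int_0^T\hat h_t\,dt=Y_0+\int_0^TZ_t\,dW^{\hat\theta}_t .
\end{equation}

\subsection{Existence of a solution of the adjoint system}

Put
\[
\varrho:=e^{2L^2T}\big((2L+\|h\|_\infty)\sqrt T+4LM\big),\qquad
y_0:=2M+\varrho\sqrt T+T\|h\|_\infty .
\]
Let $m(dt,dy):=dt\,P_t(dy)$, and let $\Lambda$ be the set of $\lambda\in L^2(m)$
such that
\[
\int_0^Te^{4L^2t}\|\lambda_t\|^2_{L^\infty(P_t)}dt\le\varrho^2 .
\]
This set is convex, bounded and, by Fatou's lemma, closed. It is therefore compact
and metrizable for the weak topology of $L^2(m)$.

To $(Q,\xi,\lambda)\in\K\times\Xi\times\Lambda$ we associate the frozen game with
law $Q$ and
\begin{equation}\label{zeta}
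\zeta:=\xi+\int_0^T\lambda_t(x_t)\,dt .
\end{equation}
Note that $\|\zeta\|_\infty+T\|h\|_\infty\le y_0$. With $Z,\hat u,\hat v$ from
Proposition \ref{frozen}, set
\[
\hat Q:=P^{Q,\hat u,\hat v},\qquad
\hat\lambda_t(y):=E^{\hat Q}\big[\partial H(t,Q_t,Z_t,\hat u_t,\hat v_t;y)\big].
\]

\begin{proposition}\label{fixed}
Assume $\mathrm I(\kappa_1,\kappa_2)$ with $\kappa_1,\kappa_2>0$,
$\mathrm E(a_1,a_2)$ for some $a_1,a_2$, and {\rm(D)}. Then the map
$\Psi(Q,\xi,\lambda):=(\hat Q,\xi_{\hat Q},\hat\lambda)$ has a fixed point in
$\K\times\Xi\times\Lambda$.
\end{proposition}

\begin{proof}
By the Schauder--Tychonoff theorem, it suffices to show that $\Psi$ maps this
compact convex metrizable set continuously into itself.

\emph{Step 1: $\hat\lambda\in\Lambda$.} If $L=0$ then $\hat\lambda=0$, so let
$L>0$. Write $N(\phi):=(\int_0^Te^{4L^2t}\phi_t^2dt)^{1/2}$ and
$z_t:=(E^{\hat Q}|Z_t|^2)^{1/2}$. The bounded process
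$\tilde Y_t:=Y_t-\int_0^t\lambda_s(x_s)ds$ satisfies
\[
d\tilde Y_t=-F_t\,dt+Z_t\,dW_t^{\hat\theta},\qquad\tilde Y_T=\xi,\qquad
F_t:=\hat h_t+\lambda_t(x_t).
\]
It\^o's formula for $e^{4L^2t}\tilde Y_t^2$ and the inequality
$4L^2\tilde Y^2-2\tilde YF\ge-F^2/(4L^2)$ give
\[
N(z)\le2Me^{2L^2T}+\frac{\|h\|_\infty N(1)+\varrho}{2L}.
\]
Since $|\hat\lambda_t|\le L(1+z_t)$ and $N(1)\le\sqrt Te^{2L^2T}$, we obtain
$N(\|\hat\lambda_\cdot\|_\infty)\le\varrho$.

\emph{Step 2: convergence of the frozen games.} Let
$(Q^n,\xi^n,\lambda^n)\to(Q,\xi,\lambda)$, and mark the associated objects with
the index $n$. The variables $\zeta^n$ are uniformly bounded and converge weakly
in $L^2(P)$ to $\zeta$, hence also weakly$^*$ in $L^\infty(P)$. If $R^n\to R$ in
$\K$, then
\[
|E^{R^n}[\zeta^n-\zeta]|\le|E^{R}[\zeta^n-\zeta]|+2p(R^n-R)
+2\varrho\Big(\int_0^T\|R^n_t-R_t\|^2dt\Big)^{1/2},
\]
which tends to $0$ by \eqref{pcont} and Proposition \ref{compact}. The same holds
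along subsequences, so by compactness $\sup_{R\in\K}|E^R[\zeta^n-\zeta]|\to0$.
Moreover,
\[
\|P^{Q^n,u,v}-P^{Q,u,v}\|^2\le L^2\int_0^T\|Q^n_t-Q_t\|^2dt\to0 .
\]
Together with (C2), this shows that $j^n\to j$ uniformly on $\U\times\V$.

Since $j^n(\hat u^n,\hat v)\le j^n(\hat u,\hat v^n)$, we get
$\limsup_n[j(\hat u^n,\hat v)-j(\hat u,\hat v^n)]\le0$. By \eqref{strong},
$E^{Q,\hat u^n,\hat v}\int_0^T\delta_1^2(\hat u^n_t,\hat u_t)dt\to0$. By
\eqref{pinsker} and \eqref{entropy}, $\|P^{Q,\hat u^n,\hat v}-\hat Q\|\to0$. As
$\delta_1$ is bounded and $\hat Q\sim P$, it follows that $\hat u^n\to\hat u$ in
$dt\otimes dP$-measure. Likewise $\hat v^n\to\hat v$. By (B2),
$\hat\theta^n-\hat\theta$ is bounded and tends to $0$ in measure. Hence
$\|\hat Q^n-\hat Q\|\to0$, and $\xi_{\hat Q^n}\to\xi_{\hat Q}$ by Lemma
\ref{gradient}.

\emph{Step 3: convergence of $\hat\lambda^n$.} It is enough to test against a
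bounded Borel function $\psi(t,y)$. The term containing $\partial h$ converges by
Step 2 and (D). The other term is $E^{\hat Q^n}\int_0^TZ^n_t\cdot\chi^n_tdt$, where
\[
\chi^n_t:=\int\partial\theta(t,Q^n_t,\hat u^n_t,\hat v^n_t;y)\,\psi(t,y)\,P_t(dy)
\]
is uniformly bounded and converges in measure to the analogous process $\chi$. By
\eqref{repr},
\[
E^{\hat Q^n}\int_0^TZ^n_t\cdot\chi^n_t\,dt
=E\Big[\Big(\zeta^n+\int_0^T\hat h^n_t\,dt\Big)A^n\Big],\qquad
A^n:=\frac{d\hat Q^n}{dP}\int_0^T\chi^n_t\,dW_t^{\hat\theta^n}.
\]
The first factor is uniformly bounded and converges weakly$^*$. The variables
$A^n$ converge in probability to the analogous variable $A$. They are uniformly
integrable, because $E[|A^n|1_B]\le C\hat Q^n(B)^{1/2}$ and $\K$ is uniformly
integrable. So $A^n\to A$ in $L^1(P)$, and the right-hand side converges to
$E^{\hat Q}\int_0^TZ_t\cdot\chi_tdt$.
\end{proof}

\subsection{Existence of a saddle-point}

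Put $S:=\sqrt T+2y_0$. This constant depends only on $T$, $L$, $M$ and
$\|h\|_\infty$, and is nondecreasing in each of them.

\begin{theorem}[Existence of a saddle-point]\label{main}
Assume $\mathrm I(\kappa_1,\kappa_2)$ with $\kappa_1,\kappa_2>0$,
$\mathrm E(a_1,a_2)$ and {\rm(D)}. Set
\[
c_i:=\kappa_i-q^2a_i-qS\big(6L'+7qL\sqrt T\big),\qquad i=1,2 .
\]
There is $(u^*,v^*)\in\U\times\V$ such that, for all $(u,v)\in\U\times\V$,
\begin{equation}\label{mainineq}
\begin{aligned}
J(u,v^*)&\ge J(u^*,v^*)+\frac{c_1}2E^{u,v^*}\int_0^T\delta_1^2(u_t,u^*_t)\,dt,\\
J(u^*,v)&\le J(u^*,v^*)-\frac{c_2}2E^{u^*,v}\int_0^T\delta_2^2(v_t,v^*_t)\,dt.
\end{aligned}
\end{equation}
If $c_1,c_2\ge0$, the game has a value and $(u^*,v^*)$ is a saddle-point. If
$c_1,c_2>0$, it is the only one.

In particular, if $f$ and $h$ do not depend on the law, a saddle-point exists as
soon as $a_1\le\kappa_1$ and $a_2\le\kappa_2$, whatever the horizon $T$.
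\end{theorem}

\begin{proof}
Let $(Q,\xi,\lambda)$ be a fixed point of $\Psi$, and let $Z$ and
$(u^*,v^*):=(\hat u,\hat v)$ be the associated processes. Since
$Q=P^{Q,u^*,v^*}$, we have $Q=P^{u^*,v^*}$. Fix $u\in\U$ and put
$Q':=P^{u,v^*}$,
\[
\mathsf d^2:=E^{Q'}\int_0^T\delta_1^2(u_t,u^*_t)\,dt,\qquad
r^2:=2\,\KL(Q'|Q),\qquad\Delta:=\sup_t\|Q'_t-Q_t\| .
\]
By Lemma \ref{stab}, $r\le q\mathsf d$. Also $\Delta\le\min(2,r)$. Abbreviate
\[
H_t(\mu,u):=H(t,\mu,Z_t,u_t,v^*_t),\qquad G_t(u):=H_t(Q'_t,u)-H_t(Q_t,u).
\]
We write \eqref{Y0} for the drifts of $Q'$ and of $Q$ and subtract. This gives
\begin{align*}
J(u,v^*)-J(u^*,v^*)&=\Phi(Q')-\Phi(Q)-\int\zeta\,d(Q'-Q)\\
&\quad+E^{Q'}\int_0^T\big(H_t(Q'_t,u)-H_t(Q_t,u^*)\big)dt .
\end{align*}
By \eqref{zeta}, the right-hand side is the sum of
\begin{align*}
I_0&:=E^{Q'}\int_0^T\big(H_t(Q_t,u)-H_t(Q_t,u^*)\big)dt,\\
I_1&:=\Phi(Q')-\Phi(Q)-\int\xi\,d(Q'-Q),\\
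I_2&:=E^{Q'}\int_0^T\big(G_t(u)-G_t(u^*)\big)dt,\\
I_3&:=E^{Q'}\int_0^TG_t(u^*)\,dt-E^{Q}\int_0^TG_t(u^*)\,dt,\\
I_4&:=E^{Q}\int_0^TG_t(u^*)\,dt-\int_0^T\!\!\int\lambda_t\,d(Q'_t-Q_t)\,dt .
\end{align*}
By \eqref{isaacs}, $I_0\ge\frac{\kappa_1}2\mathsf d^2$. Since $\xi=\xi_Q$, Lemma
\ref{gradient} gives $I_1\ge-\frac{a_1}2r^2$.

Let $S_Q$ and $S_{Q'}$ be the norms of $1+|Z|$ in $L^2(dt\otimes dQ)$ and
$L^2(dt\otimes dQ')$. By \eqref{Zbound} and \eqref{entropy}, $S_Q\le S$ and
$S_{Q'}\le S(1+r)$. Hence
\[
\Delta S_Q\le Sr,\qquad\Delta S_{Q'}\le3Sr .
\]
Condition (D) yields
\begin{gather*}
|G_t(u)-G_t(u^*)|\le L'\Delta(1+|Z_t|)\,\delta_1(u_t,u^*_t),\qquad
|G_t(u^*)|\le L\Delta(1+|Z_t|),\\
\Big|G_t(u^*)-\int\partial H(t,Q_t,Z_t,u^*_t,v^*_t;y)\,(Q'_t-Q_t)(dy)\Big|
\le\frac L2\Delta^2(1+|Z_t|).
\end{gather*}
We use the first bound for $I_2$, the second with \eqref{pinsker} for $I_3$, and
the third with $\lambda=\hat\lambda$ for $I_4$:
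\begin{align*}
|I_2|&\le L'\Delta S_{Q'}\mathsf d\le3L'Sr\mathsf d,\\
|I_3|&\le\frac r{\sqrt2}\,L\sqrt T\,\Delta(S_{Q'}+S_Q)\le3L\sqrt TSr^2,\\
|I_4|&\le\frac L2\sqrt T\,\Delta^2S_Q\le\frac12L\sqrt TSr^2 .
\end{align*}
Adding up and using $r\le q\mathsf d$ proves the first inequality in
\eqref{mainineq}. The second is proved in the same way, from the other halves of
\eqref{isaacs} and \eqref{bregman}.

If $(u,v)$ is any saddle-point, then $J(u,v^*)\le J(u,v)\le J(u^*,v)$. When
$c_1,c_2>0$, \eqref{mainineq} then forces $(u,v)=(u^*,v^*)$. Finally, if $f$ and
$h$ do not depend on the law, we may take $L=L'=0$. Then $q=1$ and
$c_i=\kappa_i-a_i$.
\end{proof}

\begin{remark}
Suppose that $a_i<\kappa_i$ for $i=1,2$. With the other constants fixed, the
saddle-point exists and is unique if $L$ and $L'$ are small. The same holds for
arbitrary $L$ and small $T$ if $L'=0$, that is, if the law and the actions enter
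$f$ and $h$ through separate terms.
\end{remark}

\section{Necessity of the entropy condition}\label{nec}

\subsection{Characterization of the additive couplings}

Fix $\sigma$, $k$ and $g$ as above. Fix also a bounded $\R^d$-valued function
$b(t,w,\mu)$, $L$-Lipschitz in $\mu$, such that $b(t,Q_t)$ is progressively
measurable for $Q\in\Pa$. Let $\mathcal G(\kappa_1,\kappa_2)$ be the class of all
games, with arbitrary compact action sets, that satisfy the standing assumptions
and $\mathrm I(\kappa_1,\kappa_2)$ and are of the form
\[
\theta=\theta_0(t,w,u,v)+b(t,w,\mu),\qquad h=h(t,w,u,v).
\]
We call such a game \emph{elementary} if $U$ and $V$ are closed Euclidean balls of
$\R^d$ centred at $0$ and
\[
\theta_0=\beta_t+u+v,\qquad
h=\ell_t+\frac{\kappa_1}2|u|^2-\frac{\kappa_2}2|v|^2+\rho\,u\cdot v,
\]
where $\rho\in\R$ and $\beta,\ell$ are bounded and progressively measurable. By
Remark \ref{examples}, every choice of these data gives a game in
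$\mathcal G(\kappa_1,\kappa_2)$.

\begin{theorem}[Characterization]\label{converse}
Let $\kappa_1,\kappa_2$ be both positive or both zero. The following are
equivalent.
\begin{itemize}
\item[(i)] Every game in $\mathcal G(\kappa_1,\kappa_2)$ has a saddle-point.
\item[(ii)] Every elementary game in $\mathcal G(\kappa_1,\kappa_2)$ has a value.
\item[(iii)] Condition $\mathrm E(\kappa_1,\kappa_2)$ holds and, for each
$Q\in\Pa$, $b(t,Q_t)=b(t,P_t)$, $dt\otimes dP$-a.e.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (iii). Replacing $b(t,\mu)$ by $b(t,P_t)$ does
not change $J$, so we may suppose that $L=L'=0$. If $\kappa_1,\kappa_2>0$, then (i)
follows from Theorem \ref{main}. If $\kappa_1=\kappa_2=0$, Lemma \ref{gradient}
gives $\Phi(P^{u,v})=\Phi(P)+E^{u,v}\xi_P$. Then (i) follows from Proposition
\ref{frozen} with $\zeta=\xi_P$.

Now assume (ii). Let $\mathcal D$ be the set of measures $P^\beta$ with $\beta$
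bounded. It is dense in $\Pa$. Indeed, the measures equivalent to $P$ are dense,
the density of such a measure is a stochastic exponential, and we may truncate its
integrand and apply Scheff\'e's lemma.

\emph{Step 1: a midpoint inequality.} Let $Q^i=P^{\beta^i}\in\mathcal D$,
$i=0,1$, with density processes $D^i$, and put $\pi^i:=D^i/(D^0+D^1)$. Their
midpoint is $\bar Q=P^{\bar\beta}$, where $\bar\beta:=\pi^0\beta^0+\pi^1\beta^1$.
Define
\[
b^i_t:=b(t,Q^i_t),\qquad\beta:=\sum_{i}\pi^i(\beta^i-b^i),\qquad
u^i:=\beta^i-b^i-\beta .
\]
These processes are bounded, and
\begin{equation}\label{balance}
D^0u^0+D^1u^1=0 .
\end{equation}
Fix a ball $U$ containing the values of $u^0$ and $u^1$, a bounded process $\ell$,
and $N,\e>0$. Consider the elementary game with these $U,\beta,\ell$, with $V$ of
radius $\e$, and with $\rho=N/\e$. In this game $P^{u^i,0}=Q^i$.

Write $v=\e\tilde v$ with $|\tilde v|\le1$. By Lemma \ref{stab},
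$\|P^{u,\e\tilde v}-P^{u,0}\|\le q\e\sqrt T$. So, as $\e\to0$, the payoff converges
uniformly in $(u,\tilde v)$ to
\[
J_N(u,\tilde v):=F(u)+N\,E^{u,0}\int_0^Tu_t\cdot\tilde v_t\,dt,
\]
where
\[
F(u):=\Phi(P^{u,0})+E^{u,0}\int_0^T\Big(\ell_t+\frac{\kappa_1}2|u_t|^2\Big)dt .
\]
By (ii), $J_N$ has a value.

By \eqref{balance}, $J_N(u^0,\tilde v)+J_N(u^1,\tilde v)=F(u^0)+F(u^1)$ for every
$\tilde v$. Hence
\[
\sup_{\tilde v}\inf_uJ_N\le\tfrac12\big(F(u^0)+F(u^1)\big).
\]
On the other hand, $\sup_{\tilde v}J_N(u,\tilde v)=F(u)+Ne(u)$, where
$e(u):=E^{u,0}\int_0^T|u_t|dt$. Since $U$ is bounded, Lemma \ref{stab} gives
$F(u)\ge F(0)-C\sqrt{e(u)}$, with $C$ independent of $N$. Hence
\[
\inf_u\sup_{\tilde v}J_N\ge F(0)-\frac{C^2}{4N}.
\]
Letting $N\to\infty$, we obtain $F(0)\le\frac12(F(u^0)+F(u^1))$, that is,
\begin{multline}\label{mid}
\Phi(P^{0,0})+E^{0,0}\int_0^T\ell_t\,dt-E^{\bar Q}\int_0^T\ell_t\,dt\\
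\le\frac12\sum_i\Big(\Phi(Q^i)+\frac{\kappa_1}2E^{Q^i}\int_0^T|u^i_t|^2dt\Big).
\end{multline}

\emph{Step 2: the drift does not depend on the law.} Neither $P^{0,0}$ nor the
right-hand side of \eqref{mid} depends on $\ell$. Take
$\ell_t=\pm n1_A1_{t>s}$ with $s<T$ and $A\in\F_s$, and let $n\to\infty$. This
shows that $P^{0,0}=\bar Q$. Comparing drifts, we get
$\beta_t+b(t,\bar Q_t)=\bar\beta_t$, or
\begin{equation}\label{affine}
\sum_iD^i_t\big(b(t,Q^i_t)-b(t,\bar Q_t)\big)=0\qquad dt\otimes dP\text{-a.e.}
\end{equation}
The left-hand side is continuous from $\Pa\times\Pa$ to $L^1(dt\otimes dP)$. So
\eqref{affine} holds for all $Q^0,Q^1\in\Pa$.

Let $Q^0,Q^1\sim P$ and $s\in(0,T)$. As $\F_s$ is atomless, there is a partition of
$\Omega$ into sets $A_1,\dots,A_n\in\F_s$ with $Q^1(A_j)=1/n$. Apply \eqref{affine}
to $Q^0$ and $Q^1(\cdot|A_j^c)$. The density process of the second measure
vanishes on $[s,T]\times A_j$, and the midpoint of the two measures is at distance
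$1/n$ from $\bar Q$. Therefore
\[
|b(t,Q^0_t)-b(t,\bar Q_t)|\le L/n\quad\text{a.e.\ on }[s,T]\times A_j,
\qquad j=1,\dots,n.
\]
Since $n$ and $s$ are arbitrary, $b(t,Q^0_t)=b(t,\bar Q_t)$ a.e. By symmetry this
also equals $b(t,Q^1_t)$. Taking $Q^1=P$ and using density once more, we obtain
the assertion on $b$ in (iii).

\emph{Step 3: the entropy condition.} Return to Step 1. We now know that $b^0=b^1$
and $P^{0,0}=\bar Q$. So $u^i=\beta^i-\bar\beta$, and
$\frac12E^{Q^i}\int_0^T|u^i_t|^2dt=\KL(Q^i|\bar Q)$. Thus \eqref{mid} is the left
inequality in \eqref{E} with $a_1=\kappa_1$. It extends from $\mathcal D$ to $\Pa$
by continuity of $\Phi$ and $\JS$. Changing the sign of the payoff and exchanging
the players maps the elementary games for $(\Phi,\kappa_1,\kappa_2)$ onto those for
$(-\Phi,\kappa_2,\kappa_1)$. This gives the right inequality with $a_2=\kappa_2$.
\end{proof}

\subsection{A game with a variance payoff}

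Theorem \ref{converse} lets the game vary in a class. The threshold can also be
seen in a single game. Let $d=1$, $\sigma=1$, $x_0=0$, $U=V=[-1,1]$ and $f=u+v$.
Let $\varphi=1$ on $[0,\infty)$ and $\varphi=-1$ elsewhere. For $\gamma\ge0$, take
$k=0$ and $g(y,\mu)=\gamma\big(\varphi(y)^2-(\int\varphi\,d\mu)^2\big)$, and let
\[
J(u,v)=\frac12E^{u,v}\int_0^T(u_t^2-v_t^2)\,dt
+\gamma\,\mathrm{Var}_{P^{u,v}}[\varphi(x_T)] .
\]
Under $P$ we have $\varphi(x_T)=\int_0^Tz_tdW_t$, where
$z_t=2n_{\sqrt{T-t}}(x_t)>0$ and $E\int_0^Tz_t^2dt=1$.

\begin{proposition}\label{variance}
For every $T>0$, this game has a saddle-point if $\gamma\le1/2$, and has no value
if $\gamma>1/2$.
\end{proposition}

\begin{proof}
By Remark \ref{examples}, $\mathrm I(1,1)$ and $\mathrm E(2\gamma,0)$ hold. So the
first claim follows from Theorem \ref{main}.

Suppose that the game has a value. Since $J(u,-u)=\gamma$ for all $u$, the value is
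at least $\gamma$. Choose $v^n$ with $\inf_uJ(u,v^n)\ge\gamma-1/n$. The variance is
at most $1$, so the choice $u=0$ gives $E^{0,v^n}\int_0^T|v^n_t|^2dt\le2/n$. Hence
$\|P^{0,v^n}-P\|\to0$ and $v^n\to0$ in $dt\otimes dP$-measure. By Lemma
\ref{stab},
\[
J(u,0)=\lim_nJ(u,v^n)\ge\gamma\quad\text{for every }u\in\U .
\]
For a bounded progressively measurable $\chi$ and $\e\to0$, we have
$E^{\e\chi,0}\varphi(x_T)=\e E\int_0^Tz_t\chi_tdt+o(\e)$. Therefore
\[
J(\e\chi,0)=\gamma+\e^2\Big(\frac12E\int_0^T\chi_t^2dt
-\gamma\Big(E\int_0^Tz_t\chi_tdt\Big)^2\Big)+o(\e^2).
\]
The coefficient of $\e^2$ must be nonnegative. Taking $\chi=z\wedge n$ and letting
$n\to\infty$ gives $\gamma\le1/2$.
\end{proof}

\begin{remark}\label{rem-DH}
For this game, the hypothesis on $g$ in \cite[Theorem 5.3]{DH} fails for every
$\gamma>0$. It would provide a saddle-point $(u^*,v^*)$ of
$(u,v)\mapsto-(E^{u,v}\varphi(x_T))^2$. The reply $v=-u^*$ shows that the value of
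this function is $0$. So, for every $u$,
\[
0=E^{u,v^*}\varphi(x_T)=E^{u,v^*}\int_0^Tz_t(u_t+v^*_t)\,dt .
\]
As $z>0$, the choice $u\equiv1$ forces $v^*\equiv-1$, while $u\equiv-1$ forces
$v^*\equiv1$.
\end{remark}

\noindent{\bf Final remark.} The necessity in Theorem \ref{converse} is relative to
a class of games. A particular game may have a saddle-point although (iii) fails,
and we do not claim that every game covered by \cite[Theorem 5.3]{DH} satisfies
our conditions. Our results concern the game started at time $0$, and not the
conditional values at later times that are also considered there. When $L>0$ we
do not claim that the constants $c_i$ are optimal. Theorem \ref{converse} does
show that, if the drift depends on the law, no lower bound on $\kappa_1,\kappa_2$
in terms of the coupling alone guarantees a value. This is why $\|h\|_\infty$
enters $c_i$.

\end{document}
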